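\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hyp}{H}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\s}{\mathbf s}
\newcommand{\lag}{{\boldsymbol\ell}}
\newcommand{\ib}{{\bar\imath}}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\bH}{\mathbf H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}

\title{Identification and optimal estimation of a marginal hazard function under informative censoring and spatio-temporal dependence}
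\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the marginal hazard function of durations indexed by space and time when censoring is informative. Event and censoring times are linked by a Gaussian copula field. Both marginal laws are nonparametric, all correlations are unknown, and there are no covariates. With independent observations this model is not identifiable. We prove that this is the only exception: any nonzero covariance between two observations identifies the event--censoring correlation and both marginal laws, on every follow-up interval however short. When the covariances are summable, we estimate the correlation and the survival function at the rate $N^{-1/2}$ from one realization of the field at $N$ points. We then construct kernel and $k$-nearest neighbors hazard estimators with uniform rate $(\log N/N)^{2/5}$. This rate cannot be improved even if the copula is known and nothing is censored.
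\end{abstract}

\section{Introduction}\label{sec1}

Durations recorded at nearby sites or dates are usually dependent, and the mechanism that censors them is often related to the event under study. Loudy, Pambo Bello, Bouka and Nkiet \cite{loudy} address the first difficulty. They study kernel and $k$-nearest neighbors ($k$-NN) estimators of the marginal hazard of a spatio-temporal field and state the rate $(\log N/N)^{2/5}$, assuming that the event and censoring fields are independent. In their simulations, which use Gaussian copula fields, informative censoring produces a bias. For independent observations such a bias cannot be removed: the data are always compatible with independent censoring \cite{tsiatis}, and each assumed copula leads to its own marginal laws \cite{zheng,carriere}.

Several kinds of restrictions are known to restore identifiability. One kind concerns the margins. They are parametric in \cite{nadas,czado}, one of them is known in \cite{schwarz}, one is parametric in \cite{deresa24}, and they become normal after a common transformation in \cite{deresa21}. A second kind uses covariates \cite{heckman,hiabu}. In this direction, Tedesco \cite{tedesco} recently identified an Archimedean copula and both margins from a covariate that affects only the censoring time. Closest in spirit to the present work are frailty models for repeated spells \cite{abbring} and clusters \cite{huang}. They also learn about censoring from the dependence between observations, but they assume that event and censoring are independent given frailties that the observations share. Gaussian copulas are used for spatial survival data under non-informative censoring in \cite{lilin}, and for observed first-event times in families in \cite{seboka}.

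Our objective is to show that, in a Gaussian copula field, the dependence between observations is by itself enough to remove the assumption of non-informative censoring. We use no covariate, no model for either margin, and no relation between the event--censoring correlation and the covariance across observations. We prove that the model is identifiable if and only if the observations are not independent. Whenever it is identifiable and the covariances are summable, the optimal rate for the hazard is the same as without censoring. To our knowledge, neither statement was known, even for two correlated subjects and generic parameter values.

The argument starts from the density of two observed durations. It is the product of a latent density and of the probability that the two hidden times come later. We show by methods of differential algebra that this factorization is unique apart from explicit degenerate cases, which we treat separately.

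Section~\ref{sec2} defines the model and the estimators, and Section~\ref{sec3} states the assumptions and results. Section~\ref{sec4} gives examples, Section~\ref{sec5} discusses limitations, and the proofs are in Section~\ref{sec6}.

\section{Estimation of the marginal hazard function under informative censoring}\label{sec2}

Observations are indexed by $\s=(t,\mathbf i)$ in the box $\Lambda=\{1,\dots,T\}\times\prod_{r=1}^d\{1,\dots,n_r\}$, which has $N$ points. We write $N\to\infty$ when all sides of $\Lambda$ tend to infinity. Let $\phi$, $\Phi$ and $\Pb=1-\Phi$ be the standard normal density, distribution function and survival function.

Let $Z_\s=(Z^\cT_\s,Z^C_\s)^\top$, $\s\in\mathbb Z^{d+1}$, be a stationary centered Gaussian field with unit variances, and put $\rho=\E Z^\cT_\s Z^C_\s$. The event and censoring times are
\[
\cT_\s=F^{-1}(\Phi(Z^\cT_\s)),\qquad C_\s=G^{-1}(\Phi(Z^C_\s)),
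\]
where $F$ and $G$ are unknown distribution functions. We observe $X_\s=\min(\cT_\s,C_\s)$ and $\delta_\s=\mathbf 1_{\{\cT_\s\leqslant C_\s\}}$. The target is the hazard $\lambda=f/(1-F)$, with $f=F'$, on an interval $J=[x_0,x_1]$ with $x_0<x_1$. Set
\[
z=(z_1,z_2)=(\Phi^{-1}\circ F,\ \Phi^{-1}\circ G),\qquad
w_i=\frac{z_{3-i}-\rho z_i}{\sqrt{1-\rho^2}}\quad(i=1,2).
\]
The sub-density of the uncensored observations is $f^*=f\,\Pb(w_1)$, so that
\begin{equation}\label{eq:hazard}
\lambda=\frac{f^*}{\Pb(z_1)\,\Pb(w_1)}.
\end{equation}
For $\rho=0$ the denominator is the observable function $S(x)=\Prob(X_\s>x)$, as in \cite{loudy}. In general it has to be recovered from pairs of observations.

Fix a lag $\lag\neq\mathbf 0$ and write $(Z_1,Z_2,Z_3,Z_4)=(Z^\cT_{\mathbf 0},Z^C_{\mathbf 0},Z^\cT_\lag,Z^C_\lag)$. This vector has covariance
\[
\Sigma=\begin{pmatrix}\Sigma_0&A\\A^\top&\Sigma_0\end{pmatrix},\qquad
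\Sigma_0=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad
A=A(\lag)=\begin{pmatrix}a_{13}&a_{14}\\a_{23}&a_{24}\end{pmatrix}.
\]
The follow-up on $J$ is described by the indicators
\[
e_{0,\s}(x)=\mathbf 1_{\{X_\s>x\}},\quad
e_{1,\s}(x)=\delta_\s\mathbf 1_{\{x_0<X_\s\leqslant x\}},\quad
e_{2,\s}(x)=(1-\delta_\s)\mathbf 1_{\{x_0<X_\s\leqslant x\}}.
\]
Define $\bH=(H_1,H_2)$ and $\Pi=(\Pi_{mn})_{0\leqslant m,n\leqslant2}$ by
\[
H_i(x)=\E\, e_{i,\s}(x),\qquad \Pi_{mn}(x,y)=\E\, e_{m,\s}(x)\,e_{n,\s+\lag}(y),\qquad x,y\in J.
\]
To express them in terms of the model, let
\[
Q^0(z_1,z_2;\rho)=\Prob(Z_1>z_1,Z_2>z_2),\qquad Q(z_1,\dots,z_4;\Sigma)=\Prob(Z_1>z_1,\dots,Z_4>z_4),
\]
and $q_i=-\partial_iQ^0=\phi(z_i)\Pb(w_i)$. For $m,n\in\{1,2\}$ put
\[
R_{00}=Q,\quad R_{m0}=\frac{-\partial_mQ}{q_m(z_1,z_2)},\quad
R_{0n}=\frac{-\partial_{n+2}Q}{q_n(z_3,z_4)},\quad
R_{mn}=\frac{\partial_m\partial_{n+2}Q}{q_m(z_1,z_2)\,q_n(z_3,z_4)}.
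\]
These functions are real analytic. Let $I_0$ be the identity and $I_mv(x)=\int_{x_0}^xv\,dH_m$ for $m=1,2$. Then
\begin{equation}\label{eq:obs}
S=Q^0(z;\rho),\qquad z_i'=\frac{H_i'}{q_i(z;\rho)},\qquad
\Pi_{mn}=(I_m\otimes I_n)\bigl[R_{mn}(z(\cdot),z(\cdot);\Sigma)\bigr].
\end{equation}
The differential system in \eqref{eq:obs} is the one used for a known copula in \cite{carriere}; see also \cite{zheng}.

Given $\theta=(\zeta,\rho,A)\in\R^7$ and $\bH$, let $z^{\theta,\bH}$ solve this system with $z(x_0)=\zeta$. Let $\Pi^{\theta,\bH}$ be the resulting right-hand side of the last equation in \eqref{eq:obs}, and put
\[
\Psi(\theta,\bH)=\bigl(Q^0(\zeta;\rho),\ \Pi^{\theta,\bH}\bigr)\in\R\times L^2(J^2)^9 .
\]
The true value of $\theta$ is denoted by $\theta_0$.

Let $\widehat S(x_0)$ and $\widehat\Pi$ be the empirical means over the points of $\Lambda$ and over its pairs $(\s,\s+\lag)$. Let $\widehat\bH$ be the empirical version of $\bH$, interpolated linearly on a regular grid of $\lceil N^{1/3}\rceil$ intervals. Fix $M>0$ and a compact set $\Theta$ of parameters for which $\Sigma$ is positive definite. Call $\theta\in\Theta$ \emph{admissible} if $z^{\theta,\widehat\bH}$ exists on $J$ and stays in $[-M,M]^2$. We choose a measurable minimizer
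\[
\widehat\theta=(\widehat\zeta,\widehat\rho,\widehat A)\in\operatorname*{arg\,min}_{\theta\text{ admissible}}
\bigl\|\Psi(\theta,\widehat\bH)-(\widehat S(x_0),\widehat\Pi)\bigr\|,
\]
and set $\widehat z=z^{\widehat\theta,\widehat\bH}$. If no parameter is admissible, we take any $\widehat\theta\in\Theta$ and $\widehat z=0$. Put $\widehat F=\Phi(\widehat z_1)$ and $\widehat G=\Phi(\widehat z_2)$, and compute $\widehat w_1$ from $(\widehat z,\widehat\rho)$.

Finally, for a kernel $K$ and a bandwidth $b$, let
\[
f^*_b(x)=\frac1{Nb}\sum_{\s\in\Lambda}\delta_\s K\Bigl(\frac{x-X_\s}b\Bigr).
\]
The fixed-bandwidth estimator and the $k$-NN estimator are
\[
\widetilde\lambda(x)=\frac{f^*_h(x)}{\Pb(\widehat z_1(x))\,\Pb(\widehat w_1(x))},\qquad
\widehat\lambda(x)=\frac{f^*_{h_k(x)}(x)}{\Pb(\widehat z_1(x))\,\Pb(\widehat w_1(x))},
\]
where $h$ is deterministic and $h_k(x)$ is the distance from $x$ to its $k$-th nearest observation. The numerators are those of \cite{loudy}.

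\section{Assumptions and Results}\label{sec3}

\subsection{Assumptions}

\begin{hyp}\label{H1}
The matrix $\Sigma$ is positive definite for every nonzero lag.
\end{hyp}
\begin{hyp}\label{H2}
$F$ and $G$ are continuous, and have continuous positive densities $f$ and $g$ near $J$.
\end{hyp}
\begin{hyp}\label{H3}
$A\neq0$ at the chosen lag.
\end{hyp}
\begin{hyp}\label{H4}
$\sum_\lag\|A(\lag)\|<\infty$.
\end{hyp}
\begin{hyp}\label{H5}
Near $J$, $f$ is $C^2$ and $g$ is $C^1$. The point $\theta_0$ is interior to $\Theta$, and $z(J)\subset(-M,M)^2$.
\end{hyp}
\begin{hyp}\label{H6}
$K$ is a symmetric Lipschitz density with compact support. Moreover $h\to0$, $Nh/\log N\to\infty$, $k/N\to0$ and $k/\log N\to\infty$.
\end{hyp}

\begin{remark}\leavevmode
\begin{itemize}
\item H\ref{H1} and H\ref{H2} exclude degenerate laws. They impose nothing on the tails, nor on the behavior at the time origin.
\item H\ref{H3} asks for one nonzero entry of $A$. The dependence may be purely spatial or purely temporal. It may also concern only the censoring times.
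\item H\ref{H4} requires neither separability nor exponential decay. Covariances at the other lags are not modeled or estimated.
\item H\ref{H5} and H\ref{H6} are usual conditions for minimum distance and kernel estimation. Like H\ref{H4}, they play no role in identification.
\end{itemize}
\end{remark}

\subsection{Results}

The first theorem characterizes identifiability.

\begin{theorem}\label{th1}
Consider the models satisfying H\ref{H1} and H\ref{H2}.
\begin{enumerate}
\item[(a)] If two models have the same $(S,\bH,\Pi)$ and one of them satisfies H\ref{H3}, then they have the same $\rho$, the same $A$, and the same $F$ and $G$ on $J$.
\item[(b)] If $A(\lag)=0$ for all $\lag\ne\mathbf 0$, then neither $\rho$ nor $\lambda$ on $J$ is determined by the joint law of all the $e_{m,\s}(x)$, $x\in J$.
\end{enumerate}
\end{theorem}

The second theorem shows that every such identified model with summable covariances can be estimated at the parametric rate. No exceptional parameter values are excluded.

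\begin{theorem}\label{th2}
Under H\ref{H1}--H\ref{H5} there is a constant $C$ such that, for all sufficiently large boxes and all $u\geqslant1$,
\[
\Prob\Bigl(|\widehat\theta-\theta_0|+\sup_J|\widehat F-F|+\sup_J|\widehat G-G|>C\sqrt{u/N}\Bigr)\leqslant Ce^{-u}.
\]
Moreover, $\sqrt N(\widehat\theta-\theta_0)$ converges in distribution to a centered normal vector.
\end{theorem}

The third theorem gives the strong uniform rates of the hazard estimators.

\begin{theorem}\label{th3}
Under H\ref{H1}--H\ref{H6}, almost surely,
\[
\sup_J|\widetilde\lambda-\lambda|=O\Bigl(h^2+\sqrt{\frac{\log N}{Nh}}\Bigr),\qquad
\sup_J|\widehat\lambda-\lambda|=O\Bigl(\Bigl(\frac kN\Bigr)^2+\sqrt{\frac{\log N}k}\Bigr).
\]
For $h\asymp k/N\asymp(\log N/N)^{1/5}$, both errors are $O(r_N)$, where $r_N=(\log N/N)^{2/5}$.
\end{theorem}

The last theorem shows that $r_N$ is the local minimax rate. Fix a model, and let $\mathcal F_\epsilon$ be the set of distribution functions $F_1$ such that $F_1-F$ is supported in $J$ and has $C^3$ norm at most $\epsilon$. The law of $(Z_\s)$ and the function $G$ are kept fixed.

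\begin{theorem}\label{th4}
Assume H\ref{H1}--H\ref{H6}, and that the eigenvalues of the covariance matrices of $(Z_\s)_{\s\in\Lambda}$ are bounded away from zero. For every sufficiently small $\epsilon>0$, the two estimators, tuned as in Theorem~\ref{th3}, have error $O_\Prob(r_N)$ uniformly over $\mathcal F_\epsilon$. Conversely, for some $c>0$,
\[
\liminf_{N\to\infty}\ \inf_{\check\lambda}\ \sup_{F_1\in\mathcal F_\epsilon}
\Prob_{F_1}\Bigl(\sup_J|\check\lambda-\lambda_{F_1}|\geqslant c\,r_N\Bigr)>0,
\]
where the infimum is over all estimators based on the uncensored data $(\cT_\s,C_\s)_{\s\in\Lambda}$.
\end{theorem}

\begin{remark}
Within this model, independence of $\cT_\s$ and $C_\s$ is testable. By Theorem~\ref{th2}, the test that rejects $\rho=0$ when $|\widehat\rho|>N^{-1/2}\log N$ has error probability tending to zero under every model satisfying H\ref{H1}--H\ref{H5}.
\end{remark}

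\section{Examples}\label{sec4}

\subsection{Exponential space--time covariance}

Take the covariance used in the simulations of \cite{loudy}, and let the event and censoring fields have correlation $\rho\in(-1,1)$:
\[
A(t,\mathbf i)=e^{-a\|\mathbf i\|-b|t|}\,\Sigma_0,\qquad a,b>0.
\]
Then H\ref{H1}, H\ref{H3} and H\ref{H4} hold for every choice of lag. An estimator that assumes independent censoring targets $f^*/S$ instead of $\lambda$. If $F$ and $G$ have a common median $x$, then $S(x)=1/4+(\arcsin\rho)/(2\pi)$, and
\[
\frac{f^*(x)}{S(x)}=\frac{\lambda(x)}{1+(2/\pi)\arcsin\rho}.
\]
This is $3\lambda(x)/4$ for $\rho=1/2$ and $3\lambda(x)/2$ for $\rho=-1/2$. Theorem~\ref{th3} removes this bias without knowledge of $\rho$, $a$ or $b$.

\subsection{Clustered durations}

Theorem~\ref{th1}(a) involves only two subjects with common margins and a common $\rho$. It therefore applies as well to twins, or to two patients of the same center, when their four latent times have a Gaussian copula.

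\subsection{A dependent field that is not identifiable}

Dependence does not give identification in every copula family. Let $(V_\s)$ be any positive stationary field and let $\vartheta\geqslant1$. Given $(V_\s)$, let the pairs $(\cT_\s,C_\s)$ be independent, with
\[
\Prob(\cT_\s>x,\ C_\s>y\mid V)=\exp\Bigl\{-V_\s\Bigl(\frac{x^\vartheta+y^\vartheta}2\Bigr)^{1/\vartheta}\Bigr\}.
\]
Given $V$, the variable $X_\s$ is exponential with rate $V_\s$, and $\delta_\s$ is an independent fair coin. The law of the observed field thus does not depend on $\vartheta$, while $1-F(x)=\E\exp(-2^{-1/\vartheta}xV_\s)$ does. So Theorem~\ref{th1} cannot be obtained by counting equations and unknowns.

\section{Conclusion}\label{sec5}

In a Gaussian copula field, dependence between observations supplies the information that independent censored data lack. It identifies the marginal hazard under informative censoring, and the hazard can then be estimated at the optimal rate. Two limitations should be kept in mind. The Gaussian copula remains an assumption, and it concerns in part times that are never observed. The constants in our bounds also depend on the model, and by Theorem~\ref{th1}(b) they must be expected to be large when the field is nearly independent. We have not quantified this effect or studied finite samples numerically.

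\section{Proofs}\label{sec6}

We first fix notation. Functions of $(z_1,\dots,z_4)$ are evaluated at $\mathbf z=(z_1(x),z_2(x),z_1(y),z_2(y))$. Thus $z_1,z_2$ are functions of $x$, and $z_3,z_4$ are functions of $y$. A \emph{pair} is a choice of $i\in\{1,2\}$ and $j\in\{3,4\}$, and we put $\ib=3-i$ and $\jb=7-j$. Let $\phi_{ij}$ be the density of $(Z_i,Z_j)$ at $(z_i,z_j)$. Conditioning on these two variables gives
\begin{equation}\label{eq:factor}
R_{i,j-2}\,H_i'(x)H_{j-2}'(y)=z_i'z_j'\,\phi_{ij}\,P_{ij},\qquad P_{ij}=Q^0(\alpha,\beta;\kappa).
\end{equation}
Here $\kappa$ is the conditional correlation of $Z_\ib$ and $Z_\jb$, and
\[
\alpha=\frac{z_\ib-b_1z_i-c_1z_j}{\sigma_1},\qquad \beta=\frac{z_\jb-b_2z_j-c_2z_i}{\sigma_2}
\]
are the standardized regression residuals. We have
\begin{equation}\label{eq:reg}
b_1=\frac{\rho-a_{ij}a_{\ib j}}{1-a_{ij}^2},\qquad c_1=\frac{a_{\ib j}-\rho a_{ij}}{1-a_{ij}^2},
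\end{equation}
and $b_2,c_2$ are obtained by replacing $a_{\ib j}$ with $a_{i\jb}$. Put
\[
\gamma=\frac{\beta-\kappa\alpha}{\sqrt{1-\kappa^2}},\qquad\eta=\frac{\alpha-\kappa\beta}{\sqrt{1-\kappa^2}}.
\]
Then $\alpha^2+\gamma^2=\beta^2+\eta^2$ and
\begin{equation}\label{eq:dP}
dQ^0(\alpha,\beta;\kappa)=-\phi(\alpha)\Pb(\gamma)\,d\alpha-\phi(\beta)\Pb(\eta)\,d\beta+\frac{\phi(\alpha)\phi(\gamma)}{\sqrt{1-\kappa^2}}\,d\kappa .
\end{equation}
With $\Omega=\Sigma^{-1}$, the quantities $\kappa$, $\gamma$ and $\eta$ are nonzero multiples of $\Omega_{\ib\jb}$, $(\Omega\mathbf z)_\jb$ and $(\Omega\mathbf z)_\ib$ respectively. We shall also use
\begin{equation}\label{eq:mixed}
\partial_x\partial_y\log(z_i'z_j'\phi_{ij})=\frac{a_{ij}}{1-a_{ij}^2}\,z_i'z_j'
\end{equation}
and
\begin{equation}\label{eq:one}
H_i'=z_i'\phi(z_i)\Pb(w_i),\qquad
S=\int_{z_i}^\infty\phi(u)\,\Pb\Bigl(w_i-\frac{\rho\,(u-z_i)}{\sqrt{1-\rho^2}}\Bigr)du .
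\end{equation}
For fixed $z_i$ and $w_i$, the last integral has a positive derivative in $\rho$. Hence, given $S$ and $\bH$, the single function $z_i$ determines successively $w_i$, $\rho$ and $z_\ib$. The same holds for first variations.

\subsection{Technical Lemmas}

The first lemma will allow us to assume that the margins are analytic.

\begin{lemma}\label{lm1}
Let $U$ be analytic on $\R^4$, let $U_1,\dots,U_r$ be analytic on $\R^4\times\R^4$, and let $\omega_1,\omega_2$ be analytic one-forms with $\omega_1+\omega_2=-dU$. Suppose that a $C^1$ curve $c:J\to\R^4$, with $c'$ nowhere zero, satisfies
\[
U(c(x))=0,\qquad U_n(c(x),c(y))=0,\qquad\omega_i(c'(x))=0
\]
for all $x,y,n,i$. Then, for some $x_*\in J$, there is an analytic curve defined near $x_*$ that satisfies the same equations and has the same value and derivative as $c$ at $x_*$.
\end{lemma}

\begin{proof}
Let $V$ be a connected analytic submanifold of minimal dimension among those containing a subarc of $c$. We may assume that it is covered by one chart.

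An analytic function $v$ on $V$ that vanishes on the subarc vanishes on $V$. Otherwise, take a partial derivative of $v$ of least order that is not identically zero on the subarc. A derivative of the preceding order then vanishes on the subarc and has nonzero gradient at one of its points. Its zero set is locally a hypersurface of $V$ containing a smaller subarc, which contradicts minimality.

Consequently $U=0$ on $V$ and, arguing in one variable at a time, $U_n=0$ on $V\times V$. In particular $\omega_2=-\omega_1$ on $V$. If $\omega_1$ vanishes on $V$, any analytic curve in $V$ with the required value and derivative is suitable. Otherwise the restriction of $\omega_1$ to $V$ is nonzero at some point $c(x_*)$ of the subarc. Near this point its kernel is an analytic vector bundle containing $c'(x_*)$. Extend $c'(x_*)$ to an analytic section and take the integral curve through $c(x_*)$.
\end{proof}

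Let $I$ be an open interval and $\cM$ the field of quotients of real analytic functions on $I$. Let $\cR\cong\cM\otimes_\R\cM$ be the ring of finite sums $\sum u_n(x)v_n(y)$ with $u_n,v_n\in\cM$. A function $s(x)+t(y)$ with $s,t$ analytic is called \emph{additive}. It is called \emph{mixed} if neither $s$ nor $t$ is constant.

An \emph{exponential} is a function $e^B$, where $B=\sum u_n(x)v_n(y)$ is a finite sum with analytic $u_n,v_n$. Two exponentials have the same \emph{type} if their exponents differ by an additive function, in which case their ratio is a unit of $\cR$. Define
\[
\cE=\sum_B\cR\,e^B,\qquad\cL=\cE+\sum_{\xi\text{ mixed}}\cE\,\Pb(\xi).
\]
Both are stable under $\partial_x$ and $\partial_y$, and $\cL$ contains $\Pb(\xi)$ for every additive $\xi$. For a nonconstant $s(x)$ we write $\partial_s=\partial_x/s'$.

The next two lemmas use the classical method of differentiating a shortest relation; see \cite{kolchin,rosenlicht}. They also use two classical facts. Exponentials of distinct polynomials without constant term are linearly independent over the rational functions. By Liouville's theorem \cite{rosenlicht}, $\Pb$ is not a linear combination of such exponentials with rational coefficients.

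\begin{lemma}\label{lm2}
\begin{enumerate}
\item[(a)] A nonzero ideal of $\cR$ that is stable under $\partial_x$ equals $\cR$.
\item[(b)] Exponentials of distinct types are linearly independent over $\cR$.
\item[(c)] Let $s(x)$ and $t(y)$ be analytic and nonconstant, let $c\ne0$, and let $p$ be a polynomial of degree two. If $v_0\in\cM$ is outside the $\R(t)$-span of $v_1,\dots,v_m\in\cM$, then there are no $r\in\cR$ and $u_n\in\cM$ with
\[
\partial_sr+ctr=e^{p(s)}v_0(y)+\sum_{n=1}^mu_n(x)v_n(y).
\]
\item[(d)] The functions $1$ and $\Pb(\xi)$, where $\xi$ runs over the mixed functions up to sign, are linearly independent over $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a nonzero element $\sum u_nv_n$ of the ideal with the fewest terms, and divide it by $u_1$. Its $x$-derivative has fewer terms, so it is zero. The element is therefore a nonzero function of $y$, hence a unit.

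(b) We first show that $e^B\in\cR$ forces $B$ to be additive. If it is not, write
\[
\partial_xB=b_0(x)+b(x)\cdot t(y),
\]
where $b$ and $t$ take values in $\R^r$ with $r\geqslant1$, the components of $b$ are linearly independent, and $t$ is nonconstant. The $x$-derivatives of $e^B\in\cR$ span a finite-dimensional space over the functions of $x$. So $\partial_x^me^B=\sum_{n<m}u_n(x)\partial_x^ne^B$ for some $m\geqslant 1$. After division by $e^B$, this says that $(b(x)\cdot t(y))^m$ equals a polynomial in $t(y)$ of degree less than $m$, with coefficients depending on $x$. Choose $r$ values of $x$, away from the poles, for which the vectors $b(x)$ form a basis. The resulting $r$ polynomial equations have finitely many common solutions, since in the coordinates $b(x)\cdot t$ they reduce every monomial to monomials with all exponents below $m$. Thus $t$ is constant, a contradiction.

Now take a shortest nontrivial relation $\sum r_ne^{B_n}=0$ between distinct types, with $B_1=0$. The first coefficients of the relations among these exponentials form an ideal stable under $\partial_x$. By (a) we may take $r_1=1$. Differentiation in $x$ or $y$ gives a shorter relation, so every $r_ne^{B_n}$ is a constant, nonzero by minimality. Then $e^{-B_2}\in\cR$, which is impossible.

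(c) Choose an $\R(t)$-linear map $\cM\to\R(t)$ sending $v_0$ to $1$ and $v_1,\dots,v_m$ to $0$. Apply it to the second tensor factor. We obtain $\bar r\in\cM\otimes_\R\R(t)$ with $(\partial_s+ct)\bar r=e^{p(s)}$. Among formal Laurent series in $1/t$, the unique solution is
\[
\bar r=\sum_{n\geqslant0}(-1)^n(ct)^{-n-1}\,\partial_s^ne^{p(s)}.
\]
The coefficients of an element of $\cM\otimes_\R\R(t)$ span a finite-dimensional real space. The derivatives of $e^p$ do not.

(d) Take a shortest nontrivial relation $\sum r_ne^{B_n}\Pb(\xi_n)\in\cE$ in which the couples (type of $e^{B_n}$, $\xi_n$) are distinct. As in (b), we may assume that $r_1e^{B_1}=1$, and differentiation shows that all the coefficients are nonzero constants. Thus
\[
\sum c_n\Pb(\xi_n)=E\in\cE,
\]
with the $\xi_n$ distinct up to sign. Write $\xi_1=s(x)+t(y)$. The function $\phi(\xi_n)$ has the type of $e^{-st}$ exactly when $\xi_n=\mu_ns+t/\mu_n+\nu_n$ for constants $\mu_n,\nu_n$. After changes of sign we may assume $\mu_n>0$. Let $re^{-st}$ be the component of $E$ of this type. By (b),
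\[
\partial_sr-tr=\sum_n c_n'\exp\Bigl(-\frac{\mu_n^2s^2}2-\mu_n\nu_ns\Bigr)\exp\Bigl(-\frac{t^2}{2\mu_n^2}-\frac{\nu_nt}{\mu_n}\Bigr),
\]
where the sum is over these $n$ and $c_n'\ne0$. The last factors are linearly independent over $\R(t)$. This contradicts (c).
\end{proof}

Let $\alpha,\beta$ be additive and $|\kappa|<1$. We call $P=Q^0(\alpha,\beta;\kappa)$ \emph{degenerate} in the following two cases, and \emph{regular} otherwise:
\begin{itemize}
\item $\kappa=0$, and at least one of $\alpha,\beta$ is not mixed;
\item $\alpha$ and $\beta$ are both functions of $x$ alone, or both functions of $y$ alone.
\end{itemize}
A degenerate $P$ equals $e^B$ or $e^B\Pb(\xi)$, with $B$ additive and $\xi$ mixed. By \eqref{eq:dP}, the derivatives of $P$ belong to $\cL$ in all cases. The next lemma is the key to identification.

\begin{lemma}\label{lm3}
If $P$ is regular, $r\in\cR$ and $rP\in\cL$, then $r=0$.
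\end{lemma}

\begin{proof}
The set $\{r\in\cR:rP\in\cL\}$ is an ideal stable under $\partial_x$. By Lemma~\ref{lm2}(a), it suffices to derive a contradiction from $P\in\cL$. By Lemma~\ref{lm2}(d), an element of $\cL$ has a well-defined coefficient on each $\Pb(\xi)$, and taking this coefficient commutes with differentiation.

Suppose that $\alpha$ and $\gamma$ are both mixed. By \eqref{eq:dP}, the coefficient of $\Pb(\gamma)$ in $dP$ is $-\phi(\alpha)d\alpha$ if $\eta\ne\pm\gamma$. If $\eta=\pm\gamma$, then $\beta=\pm\alpha$ and the coefficient is $-2\phi(\alpha)d\alpha$. In both cases integration gives $\Pb(\alpha)\in\cE$, contrary to Lemma~\ref{lm2}(d). So one of $\alpha,\gamma$ is not mixed. Call it $s$, and call the other $s^*$. In the same way, one of $\beta,\eta$ is not mixed. Call it $t$, and call the other $t^*$.

If $\kappa=0$, then $\gamma=\beta$ and $P$ is degenerate. So $\kappa\neq0$, and $\alpha,\beta,\gamma,\eta$ are pairwise non-proportional as linear forms in $(\alpha,\beta)$. Hence $s^*$ and $t^*$ are linear combinations of $s$ and $t$ with all coefficients nonzero. Since $P$ is regular, $s$ and $t$ are nonconstant functions of different variables, say $s=s(x)$ and $t=t(y)$. Since $s^2+s^{*2}=t^2+t^{*2}$, both $\phi(s^*)$ and $\phi(t^*)$ have the type of $e^{cst}$, for one constant $c\ne0$.

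Subtract $\Pb(\alpha)\Pb(\gamma)$ from $P$ if $s=\alpha$, and subtract $\Pb(\beta)\Pb(\eta)$ if $t=\beta$. The result $P_1$ is still in $\cL$, and \eqref{eq:dP} gives
\[
dP_1=\pm\Pb(t)\phi(t^*)\,dt^*\pm\Pb(s)\phi(s^*)\,ds^*.
\]
The right-hand side has coefficients in $\cE$. Therefore $P_1=E+\sum c_n\Pb(\xi_n)$, with $E\in\cE$, constants $c_n$ and mixed $\xi_n$. The component $re^{cst}$ of $E$ satisfies
\[
\partial_sr+ctr=e^{-cst}\Bigl\{\pm\Pb(t)\phi(t^*)\partial_st^*\pm\Pb(s)\phi(s^*)\partial_ss^*+\sum c_n\phi(\xi_n)\partial_s\xi_n\Bigr\}.
\]
Here the sum is restricted to those $\xi_n$ for which $\phi(\xi_n)$ has the type of $e^{cst}$, and these are affine in $(s,t)$. The first term on the right is a nonzero multiple of $e^{p(s)}\Pb(t)e^{p_0(t)}$, with polynomials $p,p_0$ and $\deg p=2$. Every other term is a function of $x$ times the exponential of a polynomial in $t$. By Liouville's theorem, this contradicts Lemma~\ref{lm2}(c).
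\end{proof}

We call the pair $(i,j)$ regular or degenerate according to $P_{ij}$.

\begin{lemma}\label{lm4}
Let $z_1,z_2$ be analytic with positive derivatives, let $\Sigma$ be positive definite, and let $A\ne0$. Then there is a regular pair with $a_{ij}\ne0$, except possibly when $\rho=0$ and $A$ has a zero row or column.
\end{lemma}

\begin{proof}
\emph{Rank one.} Write $a_{ij}=u_iv_j$. By block inversion, the off-diagonal block of $\Omega$ is a nonzero multiple of $(\Sigma_0^{-1}u)(\Sigma_0^{-1}v)^\top$. With \eqref{eq:reg}, this shows that $c_1$, $c_2$ and $\kappa$ are nonzero multiples of
\[
(u_\ib-\rho u_i)v_j,\qquad u_i(v_\jb-\rho v_j),\qquad(u_\ib-\rho u_i)(v_\jb-\rho v_j).
\]
Since $|\rho|<1$, there is an $i$ with $u_i\ne0$ and $u_\ib\ne\rho u_i$, unless $\rho=0$ and $u$ has a zero entry. The same holds for $v$. For the resulting pair, $a_{ij}\kappa\ne0$, $\alpha$ depends on $y$, and $\beta$ depends on $x$. So it is regular.

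\emph{Rank two.} If $\kappa=c_1=0$, then $Z_\ib-b_1Z_i$ is independent of $(Z_3,Z_4)$, and $A$ has rank at most one. This is excluded, and so is $\kappa=c_2=0$. A degenerate pair is therefore of one of two kinds:
\begin{align*}
&x\text{-flat:}\quad z_\ib-b_1z_i\text{ is constant and }\kappa c_2=0;\\
&y\text{-flat:}\quad z_\jb-b_2z_j\text{ is constant and }\kappa c_1=0.
\end{align*}
The coefficient of $Z_i$ in the regression of $Z_\ib$ on the three other variables is $b_1-\kappa c_2\sigma_1/\sigma_2=-\Omega_{12}/\Omega_{\ib\ib}$. So an $x$-flat pair has $z_\ib'/z_i'=-\Omega_{12}/\Omega_{\ib\ib}$. As $\Omega_{12}^2<\Omega_{11}\Omega_{22}$, this cannot occur for both values of $i$. The analogous statement holds for $j$. The rest of the proof does not use that the curves in $x$ and $y$ coincide, so we may relabel $\{1,2\}$ and $\{3,4\}$ separately. Assume then that $x$-flat pairs have $i=1$ and $y$-flat pairs have $j=3$.

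Suppose that every pair with $a_{ij}\ne0$ is degenerate. Then $a_{24}=0$, so $u=a_{14}$ and $v=a_{23}$ are nonzero. The pair $(1,4)$ is $x$-flat and the pair $(2,3)$ is $y$-flat. Put $w=a_{13}$, $\tau=z_2'/z_1'>0$ and $\tau^*=z_4'/z_3'>0$. By \eqref{eq:reg}, the two flatness conditions read
\begin{align}
\rho&=\tau(1-u^2),& w&=\rho u\ \text{ or }\ v=\tau(w-\rho u),\label{eq:A}\\
\rho&=\tau^*(1-v^2),& w&=\rho v\ \text{ or }\ u=\tau^*(w-\rho v).\label{eq:B}
\end{align}
Positive definiteness gives $\rho^2+u^2<1$ and $\rho^2+v^2<1$, so $\rho\tau$ and $\rho\tau^*$ lie in $(0,1)$. If $w=0$, then $v=-\rho\tau u$ and $u=-\rho\tau^*v$, which is impossible. So $w\ne0$, and by symmetry we may assume that $(1,3)$ is $x$-flat. This gives $\tau(1-w^2)=\rho-wv$, that is,
\begin{equation}\label{eq:C}
wv=\tau(w^2-u^2).
\end{equation}

Suppose that $v=\tau(w-\rho u)$. Then \eqref{eq:C} gives $u=\rho w$ and $v=\tau(1-\rho^2)w$. In particular $w\ne\rho v$, and \eqref{eq:B} yields $v^2=\rho\tau(1-\rho^2)$. Hence $\tau(1-\rho^2)w^2=\rho=\tau(1-\rho^2w^2)$. So $w^2=1$, a contradiction.

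Suppose that $w=\rho u$. Then \eqref{eq:C} gives $\rho v=-\tau(1-\rho^2)u$. Again $w\neq\rho v$, and \eqref{eq:B} yields $v^2=(1-\rho^2)(1-\rho\tau)$. Conditioning on the independent variables $Z_2$ and $Z_4$, we find
\[
\det\Sigma=(1-\rho^2-u^2)(1-\rho^2-v^2)-(w-\rho u-\rho v)^2
=\Bigl(\frac\rho\tau-\rho^2\Bigr)\rho\tau(1-\rho^2)-\rho^2v^2=0,
\]
again a contradiction.
\end{proof}

The parametric rate requires identification to first order. A dot will denote the derivative at $\varepsilon=0$ along a path $(z+\varepsilon\dot z,\rho+\varepsilon\dot\rho,A+\varepsilon\dot A)$.

\begin{lemma}\label{lm5}
Assume H\ref{H1}--H\ref{H3}, and let $\dot z$ be $C^1$ on $J$. If the first variations of $Q^0$, of the $q_iz_i'$ and of the $R_{mn}$ all vanish, then $\dot z=0$, $\dot\rho=0$ and $\dot A=0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm1} to $c=(z,\dot z)$, $U=\dot Q^0$, the functions $\dot R_{mn}$, and $\omega_i=q_i\,d\dot z_i+\dot q_i\,dz_i$. It suffices to treat the resulting analytic curve, on an interval where $z_1',z_2'>0$. Indeed, this gives $\dot\Sigma=0$ and $\dot z(x_*)=0$, and the equations $\omega_i(c')=0$ then form a homogeneous linear differential system for the original $\dot z$.

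Let $L_{ij}\in\cR$ be the first variation of $\log(z_i'z_j'\phi_{ij})$. By \eqref{eq:factor} and \eqref{eq:dP},
\begin{equation}\label{eq:lin}
L_{ij}P_{ij}=\dot\alpha\,\phi(\alpha)\Pb(\gamma)+\dot\beta\,\phi(\beta)\Pb(\eta)-\dot\kappa\,\frac{\phi(\alpha)\phi(\gamma)}{\sqrt{1-\kappa^2}}\in\cL.
\end{equation}
So $L_{ij}=0$ for every regular pair, by Lemma~\ref{lm3}. Also, by \eqref{eq:mixed},
\begin{equation}\label{eq:Lxy}
\frac{\partial_x\partial_yL_{ij}}{z_i'z_j'}=\frac{a_{ij}}{1-a_{ij}^2}\Bigl(\frac{\dot z_i'}{z_i'}+\frac{\dot z_j'}{z_j'}\Bigr)+\frac{1+a_{ij}^2}{(1-a_{ij}^2)^2}\,\dot a_{ij}.
\end{equation}
Write $\chi=\phi/\Pb$. The first two steps prove that $\dot z=0$ and $\dot\rho=0$.

\emph{Step 1: some regular pair has $a_{ij}\ne0$.} By \eqref{eq:Lxy}, $\dot z_i=\mu z_i+\nu$ for constants $\mu,\nu$, and $\dot z_j$ is affine in $z_j$. Along the path, $z_i'z_j'\phi_{ij}\,dx\,dy$ is then a Gaussian law in the unperturbed coordinates $(z_i,z_j)$. Its first marginal has mean $-\varepsilon\nu/(1+\varepsilon\mu)$ and standard deviation $1/(1+\varepsilon\mu)$. Its score $L_{ij}$ is a polynomial that vanishes on an open set, hence everywhere. So $\mu=\nu=0$. By \eqref{eq:one}, $\dot\rho=0$ and $\dot z=0$.

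\emph{Step 2: no such pair exists.} By Lemma~\ref{lm4}, $\rho=0$. After exchanging the two sites or the two causes, we may assume that $Z_2$ is independent of $(Z_1,Z_3,Z_4)$. Choose $j$ with $a_{1\jb}\ne0$. For the pair $(2,j)$ we have $\kappa\ne0$, $\alpha$ depends on $x$, and $\beta=z_\jb$. This pair is regular.

Write $-\partial_jQ=\Pb(z_2)Y$, where $Y=\phi(z_j)P_{2j}$ is a function of $(z_1,z_3,z_4)$. The quantity
\[
\frac{R_{2,j-2}\,Q^0}{R_{0,j-2}}=\frac{\partial_2\partial_jQ/\partial_jQ}{\partial_2Q^0/Q^0}
\]
has zero first variation. It equals $1$ for every $\mathbf z$ and every correlation matrix under which $Z_2$ is independent of the other variables. So only the variations of $\Sigma_{21},\Sigma_{23},\Sigma_{24}$ contribute. By Plackett's identity $\partial Q/\partial\Sigma_{mn}=\partial_m\partial_nQ$ for $m\neq n$ \cite{plackett}, they act as the operator $\partial_2\mathcal D$, where $\mathcal D=\dot\rho\,\partial_1+\dot a_{23}\partial_3+\dot a_{24}\partial_4$. We obtain
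\[
\bigl(\chi(z_2)-z_2\bigr)\Bigl(\frac{\mathcal DY}Y+\dot\rho\,\chi(z_1)\Bigr)=0 .
\]
The first factor is positive, so $\mathcal DY=-\dot\rho\chi(z_1)Y$. By \eqref{eq:dP}, $\mathcal DY\equiv-\dot a_{2j}z_jY$ modulo $\cL$. Lemma~\ref{lm3} gives $\dot\rho\chi(z_1(x))=\dot a_{2j}z_j(y)$, whence $\dot\rho=\dot a_{2j}=0$. Then $\dot a_{2\jb}\,\partial_\jb Y=0$, so $\dot a_{2\jb}=0$. Thus $\rho=0$ and $Z_2$ remains independent along the whole path.

It follows that $H_i'/S=-(\log\Pb(z_i))'$ and $S=\Pb(z_1)\Pb(z_2)$ along the path. Hence, for some constant $c_0$,
\[
\dot z_1=c_0/\chi(z_1),\qquad\dot z_2=-c_0/\chi(z_2).
\]
We also have $P_{1\jb}=\Pb(z_2)\Pb(\xi)$ along the path, where $\xi$ is the standardized residual of $Z_j$ on $(Z_1,Z_\jb)$. Therefore
\begin{equation}\label{eq:xi}
(L_{1\jb}+c_0)\Pb(\xi)=\dot\xi\,\phi(\xi).
\end{equation}
If $a_{1j}=0$, then $\xi=z_j$, and $\dot\xi$ is a multiple of $z_1$ plus a function of $y$. So $\partial_x\partial_yL_{1\jb}/z_1'$ does not depend on $x$.

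If $a_{1j}\ne0$, then $\xi$ depends on $x$, and both values of $j$ were available. The coefficient of $Z_3$ in the regression of $Z_4$ on $(Z_1,Z_3)$, multiplied by that of $Z_4$ in the regression of $Z_3$ on $(Z_1,Z_4)$, is less than one. So $\xi$ depends on $y$ for at least one value of $j$, and we choose that value. Then $\xi$ is mixed, and \eqref{eq:xi} with Lemma~\ref{lm2}(d) gives $L_{1\jb}=-c_0$.

In both cases, \eqref{eq:Lxy} shows that $\dot z_1$ is affine in $z_1$. Since $1/\chi$ is not affine, $c_0=0$.

\emph{Step 3: $\dot A=0$.} We claim that for some pair, $L_{ij}=\dot\alpha=\dot\beta=\dot\kappa=0$.

Suppose first that the curve $z$ is not contained in a line, so that $1,z_1,\dots,z_4$ are linearly independent. Choose a pair with $\Omega_{\ib\jb}\ne0$. Then $\kappa\ne0$, both $\gamma$ and $\eta$ are mixed, and $\eta\ne\pm\gamma$. The pair is regular, so $L_{ij}=0$. The claim follows from \eqref{eq:lin} and Lemma~\ref{lm2}(d).

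Suppose next that $z$ is contained in a line. As $\dot z=0$, we may parametrize the line affinely, and \eqref{eq:lin} extends analytically to $(x,y)\in\R^2$. Put $u=\partial_x\mathbf z$ and $v=\partial_y\mathbf z$. Then
\[
\sum_{m\leqslant2<n}u_mv_n\bigl\{(\Omega u)_m(\Omega v)_n-(\Omega v)_m(\Omega u)_n\bigr\}
=(u^\top\Omega u)(v^\top\Omega v)-(u^\top\Omega v)^2>0.
\]
So, for some pair, $(\gamma,\eta)$ is a system of affine coordinates on $\R^2$, and hence so is $(\alpha,\beta)$. Along every ray in the open quadrant $\alpha,\beta<0$, we have $P_{ij}\to1$, while the right-hand side of \eqref{eq:lin} tends to $0$. The polynomial $L_{ij}$ therefore vanishes. Now \eqref{eq:lin} reads
\[
\dot\alpha/\chi(\gamma)+\dot\beta/\chi(\eta)=\dot\kappa/\sqrt{1-\kappa^2},
\]
with $\dot\alpha,\dot\beta$ affine. Letting $\gamma\to-\infty$ with $\eta$ fixed gives $\dot\alpha=0$. Similarly $\dot\beta=0$, and then $\dot\kappa=0$. This proves the claim.

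By \eqref{eq:Lxy}, $\dot a_{ij}=0$. The coefficient of $z_j$ in $\alpha$ is $-\varrho\{(1-\varrho^2)(1-a_{ij}^2)\}^{-1/2}$, where $\varrho$ is the partial correlation of $Z_\ib$ and $Z_j$ given $Z_i$. So $\dot\alpha=0$ gives $\dot\varrho=0$, that is, $\dot a_{\ib j}=0$. Likewise $\dot a_{i\jb}=0$. Finally $\kappa$ is affine in $a_{\ib\jb}$ with nonzero slope, so $\dot a_{\ib\jb}=0$.
\end{proof}

The last lemma contains the probabilistic tools. Its limit theorem is of the kind proved in \cite{breuer,arcones}; we include a short argument for vector-valued fields.

\begin{lemma}\label{lm6}
Assume H\ref{H1} and H\ref{H4}, and let $W_\s=(Z_\s,Z_{\s+\lag})$. There is a constant $C$ such that, for every bounded measurable $\psi$ with $\E\psi(W_\s)=0$ and $\E\psi(W_\s)^2=v$, every sum $\sum\psi(W_\s)$ over $n$ distinct points has variance at most $Cnv$ and satisfies
\[
\Prob\Bigl(\Bigl|\sum\psi(W_\s)\Bigr|>C\bigl(\sqrt{nvu}+\|\psi\|_\infty u\bigr)\Bigr)\leqslant2e^{-u},\qquad u>0.
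\]
Moreover, $N^{-1/2}\sum_{\s\in\Lambda}\psi(W_\s)$ has a centered normal limit.
\end{lemma}

\begin{proof}
By H\ref{H1} and H\ref{H4}, the covariance matrix of any finite family of the $W_\s$ is at most $p\operatorname{diag}(\Sigma,\dots,\Sigma)$, for a fixed $p$. Under this condition, Theorem~1(i) of \cite{cdp} states that $\E\prod v_\s(W_\s)\leqslant\prod(\E v_\s(W_\s)^p)^{1/p}$ for all nonnegative measurable $v_\s$. Hence
\[
\E\exp\Bigl(t\sum\psi(W_\s)\Bigr)\leqslant\bigl(\E e^{pt\psi(W_{\mathbf 0})}\bigr)^{n/p},\qquad t\in\R.
\]
Letting $t\to0$ gives the variance bound. The usual proof of Bernstein's inequality gives the tail bound.

By the variance bound and approximation in $L^2$, it suffices to prove the limit theorem when $\psi$ is, up to a constant, smooth with compact support. The spectral density of $W$ is continuous, and so is its square root. Thus $W$ has the law of $b*\xi$, where the $\xi_\s$ are independent standard normal vectors. Fej\'er sums give finitely supported filters $b^{(m)}$ that converge to $b$ in operator norm on $\ell^2$. Put $W^{(m)}=b^{(m)}*\xi$. By the Gaussian Poincar\'e inequality,
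\[
\frac1N\operatorname{Var}\sum_{\s\in\Lambda}\bigl\{\psi(W_\s)-\psi(W^{(m)}_\s)\bigr\}
\leqslant C_\psi\|b-b^{(m)}\|_{\rm op}^2+C\,\E\bigl|\nabla\psi(W_{\mathbf 0})-\nabla\psi(W^{(m)}_{\mathbf 0})\bigr|^2 .
\]
This tends to zero as $m\to\infty$, uniformly in $\Lambda$. We conclude by the central limit theorem for bounded stationary fields with finite range of dependence, a special case of \cite{bolthausen}.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

\begin{proof}
(a) Mark the second model with a tilde. We use only the two matrices and the two curves on $J$. Since $H_i'>0$, differentiating \eqref{eq:obs} shows that $Q^0$, the $q_iz_i'$ and the $R_{mn}$ agree in the two models. Apply Lemma~\ref{lm1} to $c=(z,\tilde z)$, $U=Q^0-\tilde Q^0$, the functions $R_{mn}-\tilde R_{mn}$, and $\omega_i=q_i\,dz_i-\tilde q_i\,d\tilde z_i$. It suffices to treat the resulting analytic curves, on an interval where their derivatives are positive. Indeed, this gives $\tilde\Sigma=\Sigma$ and $\tilde z(x_*)=z(x_*)$, and uniqueness for the differential system in \eqref{eq:obs} then gives $\tilde z=z$ on $J$.

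By \eqref{eq:factor}, for every pair,
\[
P_{ij}=e^B\tilde P_{ij},\qquad e^B=\frac{\tilde z_i'\tilde z_j'\tilde\phi_{ij}}{z_i'z_j'\phi_{ij}},
\]
and $e^B$ is an exponential. Differentiation gives $P_{ij}\,dB=dP_{ij}-e^Bd\tilde P_{ij}$, whose coefficients lie in $\cL$. If $P_{ij}$ is regular, Lemma~\ref{lm3} shows that $B$ is constant. By symmetry the same holds if $\tilde P_{ij}$ is regular. If both are degenerate, their explicit forms and Lemma~\ref{lm2}(d) show that $B$ is additive. In all cases, \eqref{eq:mixed} gives
\begin{equation}\label{eq:types}
\frac{a_{ij}}{1-a_{ij}^2}\,z_i'(x)z_j'(y)=\frac{\tilde a_{ij}}{1-\tilde a_{ij}^2}\,\tilde z_i'(x)\tilde z_j'(y).
\end{equation}
So $A$ and $\tilde A$ have the same zero entries. Whenever $a_{ij}\ne0$, we also have $\tilde z_i=\mu z_i+\nu$ with $\mu>0$, and $\tilde z_j$ is affine in $z_j$.

Suppose that a pair with $a_{ij}\ne0$ is regular in one of the models. Then $B$ is constant, so two Gaussian densities in the variables $(z_i,z_j)$ are proportional on an open set. They coincide, and their first marginals give $\mu=1$ and $\nu=0$.

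Otherwise Lemma~\ref{lm4} gives $\rho=\tilde\rho=0$. Take any pair with $a_{ij}\ne0$. Since $H_i'/S=-(\log\Pb(z_i))'$ in both models, the ratio $\Pb(\mu u+\nu)/\Pb(u)$ is constant on an interval, hence on $\R$. Letting $u\to-\infty$ shows that it equals $1$. Again $\mu=1$ and $\nu=0$.

Thus $\tilde z_i=z_i$ for some $i$. By \eqref{eq:one}, $\tilde\rho=\rho$ and $\tilde z=z$. By \eqref{eq:types}, $\tilde A=A$.

(b) The observations are independent, so the joint law in question is determined by $(S,\bH)$. For $\tilde\rho\ne\rho$ close to $\rho$, choose $\tilde\zeta_2$ with $Q^0(z_1(x_0),\tilde\zeta_2;\tilde\rho)=S(x_0)$. Solve the system in \eqref{eq:obs} with correlation $\tilde\rho$ from the point $(z_1(x_0),\tilde\zeta_2)$. By continuous dependence, the solution exists on a neighborhood of $J$. It defines margins satisfying H\ref{H2}, and the corresponding model with independent observations has the same $(S,\bH)$. By \eqref{eq:one}, $\tilde w_1(x_0)\ne w_1(x_0)$. By \eqref{eq:hazard}, the two hazards differ at $x_0$.
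\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

\begin{proof}
\emph{Stability.} Multiply the functions $1/q_i$ in the differential system by a smooth compactly supported function equal to $1$ on $[-M-1,M+1]^2$, and call the products $v_i$. This does not change the estimator. The solution now always exists. By smooth dependence of differential equations on parameters, $\Psi$ is a smooth function of $(\theta,\bH')$, with $\bH'$ in $L^\infty(J)^2$.

Let $\mathbf U$ be Lipschitz, vanish at $x_0$, and have total variation at most $2$. With $\bar z=z^{\theta,\mathbf U}$ and $\check z=z^{\theta,\bH}$,
\[
\bar z_i(x)-\check z_i(x)=\int_{x_0}^x\{v_i(\bar z)-v_i(\check z)\}\,dU_i+\int_{x_0}^xv_i(\check z)\,d(U_i-H_i).
\]
Integration by parts bounds the second integral by $C\|\mathbf U-\bH\|_\infty$. Gronwall's lemma gives the same bound for $\|\bar z-\check z\|_\infty$. Integrating by parts in one variable at a time in \eqref{eq:obs}, we obtain, uniformly in $\theta\in\Theta$,
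\begin{equation}\label{eq:lip}
\|z^{\theta,\mathbf U}-z^{\theta,\bH}\|_\infty+\|\Psi(\theta,\mathbf U)-\Psi(\theta,\bH)\|\leqslant C\|\mathbf U-\bH\|_\infty .
\end{equation}

Let $\Theta'$ be the compact set of $\theta\in\Theta$ for which $z^{\theta,\bH}$ stays in $[-M-1,M+1]^2$. Along such a solution $dQ^0=-dH_1-dH_2$, so $Q^0$ is determined by its value at $x_0$. By Theorem~\ref{th1}(a), $\theta_0$ is the only solution in $\Theta'$ of $\Psi(\theta,\bH)=\Psi(\theta_0,\bH)$. A vector in the kernel of $D=\partial_\theta\Psi(\theta_0,\bH)$ defines a variation satisfying the hypotheses of Lemma~\ref{lm5}, with $\dot z(x_0)=\dot\zeta$. So $D$ is injective. By compactness,
\begin{equation}\label{eq:inv}
\|\Psi(\theta,\bH)-\Psi(\theta_0,\bH)\|\geqslant c\,|\theta-\theta_0|,\qquad\theta\in\Theta'.
\end{equation}

Put $\Delta=(\widehat S(x_0)-S(x_0),\widehat\Pi-\Pi)$ and $\varepsilon_N=\|\Delta\|+\|\widehat\bH-\bH\|_\infty$. If $\varepsilon_N$ is below a fixed constant, \eqref{eq:lip} shows that $\theta_0$ is admissible and that $\widehat\theta\in\Theta'$. Comparing the criterion at $\widehat\theta$ and at $\theta_0$, and using \eqref{eq:lip} and \eqref{eq:inv}, we get
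\begin{equation}\label{eq:det}
|\widehat\theta-\theta_0|+\|\widehat z-z\|_\infty\leqslant C\varepsilon_N .
\end{equation}
The left-hand side is bounded, so \eqref{eq:det} holds for all values of $\varepsilon_N$ after enlarging $C$.

\emph{Tail bound.} As $\varepsilon_N$ is bounded, we may assume $1\leqslant u\leqslant N$. Lemma~\ref{lm6} bounds $\E\exp\{cN|\widehat\Pi(x,y)-\Pi(x,y)|^2\}$ uniformly in $(x,y)$, for a small $c>0$, and likewise for $\widehat S(x_0)$. Jensen's inequality then gives $\Prob(\|\Delta\|>C\sqrt{u/N})\leqslant Ce^{-u}$.

For $\bH$, apply Lemma~\ref{lm6}, with $u+2m$ in place of $u$, to the $2^m$ dyadic subintervals of $J$ at each level $m\leqslant m_0=\lceil\log_2\sqrt{N/u}\rceil$. Each has probability $O(2^{-m})$. By monotonicity, outside an event of probability at most $Ce^{-u}$, the uniform error of the empirical version of $\bH$ is at most
\[
C\sum_{m=0}^{m_0}\Bigl\{\sqrt{\frac{2^{-m}(u+m)}N}+\frac{u+m}N\Bigr\}+C2^{-m_0}\leqslant C\sqrt{\frac uN}.
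\]
Interpolation adds $O(N^{-2/3})$, since $\bH$ is $C^2$. With \eqref{eq:det}, this proves the first assertion.

\emph{Asymptotic normality.} The derivative $\widehat\bH'$ is a histogram with bins of width of order $N^{-1/3}$. By Lemma~\ref{lm6}, $\|\widehat\bH'-\bH'\|_\infty^2=O_\Prob(N^{-2/3}\log N)$. Taylor's formula therefore gives, uniformly for $|\theta-\theta_0|=O(N^{-1/2})$,
\[
\Psi(\theta,\widehat\bH)=\Psi(\theta_0,\bH)+D(\theta-\theta_0)+D_1(\widehat\bH-\bH)+o_\Prob(N^{-1/2}).
\]
By \eqref{eq:lip}, the linear map $D_1$ is bounded for the uniform norm. The minimizer of the linearized criterion is admissible with probability tending to one. Comparing it with $\widehat\theta$ by Pythagoras' theorem yields
\[
\widehat\theta-\theta_0=(D^*D)^{-1}D^*\bigl\{\Delta-D_1(\widehat\bH-\bH)\bigr\}+o_\Prob(N^{-1/2}).
\]
By the Riesz theorem, $D^*D_1$ is integration against a finite matrix-valued measure. By the variance bound in Lemma~\ref{lm6}, removing the interpolation changes $\widehat\bH(x)$ by $O(N^{-2/3})$ in $L^2(\Prob)$, uniformly in $x$. The $o(N)$ points with $\s+\lag\notin\Lambda$ are negligible for the same reason. Hence
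\[
\widehat\theta-\theta_0=N^{-1}\sum_{\s\in\Lambda}\psi(W_\s)+o_\Prob(N^{-1/2})
\]
for a bounded centered function $\psi$ with values in $\R^7$. Lemma~\ref{lm6} and the Cram\'er--Wold device complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

\begin{proof}
There are at most $N^{d+1}$ boxes with $N$ points. By the Borel--Cantelli lemma, it suffices to prove each bound outside an event of probability $O(N^{-d-3})$. By Theorem~\ref{th2}, the denominator of the estimators is within $C\sqrt{\log N/N}$ of the denominator in \eqref{eq:hazard}. Both are bounded away from zero.

Fix $0<c<1$. Since $f^*=f\Pb(w_1)$ is $C^2$ near $J$, the bias of $f^*_b(x)$ is $O(h^2)$ for $x\in J$ and $b\in[ch,h/c]$. Each summand $\delta_\s K((x-X_\s)/b)$ is bounded and has variance $O(h)$. Apply Lemma~\ref{lm6}, with $u$ a large multiple of $\log N$, on a grid of mesh $N^{-3}$ in $(x,b)$. The map $(x,b)\mapsto f^*_b(x)$ has Lipschitz constant $O(h^{-2})=O(N^2)$, so
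\begin{equation}\label{eq:unif}
\sup_{x\in J}\ \sup_{ch\leqslant b\leqslant h/c}|f^*_b(x)-f^*(x)|\leqslant C\Bigl(h^2+\sqrt{\frac{\log N}{Nh}}\Bigr)
\end{equation}
with the required probability. This proves the bound for $\widetilde\lambda$.

For $\widehat\lambda$, divide a neighborhood of $J$ into cells of length $c'k/N$, with $c'$ small. The density of $X_\s$ is bounded above and below there, so each cell has expected count of order $c'k$. Since $k/\log N\to\infty$, Lemma~\ref{lm6} shows that all counts are within a factor $2$ of their expectations, with the required probability. Hence $ck/N\leqslant h_k(x)\leqslant k/(cN)$ on $J$, for some $c>0$. It remains to use \eqref{eq:unif} with $h=k/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th4}}

\begin{proof}
\emph{Upper bound.} Replacing $F$ by $F_1\in\mathcal F_\epsilon$ leaves $\theta_0$ unchanged and changes $\bH'$ by $O(\epsilon)$. It therefore changes $\Psi(\cdot,\bH)$ by $O(\epsilon)$ in $C^1$ norm. For small $\epsilon$, inequality \eqref{eq:inv} persists on $\Theta'$ with a smaller constant, and $\widehat\theta\in\Theta'$ still holds when $\varepsilon_N$ is small. All other constants in the proofs of Theorems~\ref{th2} and~\ref{th3} are uniform over $\mathcal F_\epsilon$.

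\emph{Lower bound.} Let $h=(\log N/N)^{1/5}$. Take a smooth function $v$ supported in $[-1,1]$, with $v(0)=0$ and $v'(0)=1$. Choose $m\asymp1/h$ disjoint intervals $[u_n-h,u_n+h]$ in $z_1(J)$. For a small constant $a>0$, put
\[
\psi_n(u)=u+ah^3v\Bigl(\frac{u-u_n}h\Bigr),\qquad F_n=\Phi\circ\psi_n\circ z_1\quad(1\leqslant n\leqslant m),\qquad F_0=F.
\]
Then $F_n\in\mathcal F_\epsilon$. At the point $z_1^{-1}(u_n)$, the hazard of $F_n$ is $(1+ah^2)\lambda$, while the other hazards equal $\lambda$. So the $m+1$ hazards are pairwise at uniform distance at least $c\,a\,r_N$.

Write $\psi_n^{-1}(u)=u+r(u)$. Then $r=O(ah^3)$ and $r'=O(ah^2)$, and both are supported in an interval of length $2h$. Let $\mathbf Z=(Z_\s)_{\s\in\Lambda}$ have covariance $\Gamma$, and let $\mathbf r=((r(Z^\cT_\s),0))_{\s\in\Lambda}$. Under $F_n$, the uncensored data are a function of $\mathbf Z+\mathbf r$, and this function does not depend on $n$. A change of variables and Gaussian integration by parts bound the Kullback--Leibler divergence from the model $F_0$ by
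\begin{align*}
&\E\Bigl[\mathbf r^\top\Gamma^{-1}\mathbf Z+\tfrac12\mathbf r^\top\Gamma^{-1}\mathbf r-\sum_{\s\in\Lambda}\log\bigl(1+r'(Z^\cT_\s)\bigr)\Bigr]\\
&\qquad=N\,\E\bigl[r'(Z_1)-\log(1+r'(Z_1))\bigr]+\tfrac12\E\,\mathbf r^\top\Gamma^{-1}\mathbf r\leqslant Ca^2Nh^5.
\end{align*}
For small $a$, this is at most $(\log m)/10$. By Theorem~2.5 of \cite{tsybakov}, when $m+1\geqslant3$ hypotheses are pairwise at distance at least $2\varsigma$ and their divergences from one of them satisfy this bound, every estimator errs by at least $\varsigma$, under one of the hypotheses, with probability bounded below by a positive absolute constant. The lower bound follows.
\end{proof}

\end{document}
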